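\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\mathrm{err}}

\title{One Banach-Tarski Embedding Separates All $l$-Node Trees over a Fixed Schema in Dimension $O(l)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Banach-Tarski embedding stores a labeled tree in one vector, using a random unit vector for each token and a random orthogonal matrix for each attribute. Fix a schema with at least two tokens and two attributes. We prove that, with high probability, a single random embedding of dimension $O(l)$ places \emph{all} trees with at most $l$ nodes at mutual distance at least $1$, whatever their depth. No choice of unit vectors and orthogonal matrices achieves this in dimension $o(l)$. Repeated subtrees are paid for only once: dimension $O(n\log n)$ separates all trees that fit in $n$ cells and pointers, although these can have exponentially many nodes. In dimension $O(l)$, a transformer with $O(\log l)$ hard attention layers exactly recovers the root label and children of every tree with at most $l$ nodes, provided the embedded children occur somewhere in its context. Preserving all distances costs more. For trees with at most $n$ cells and pointers, $n^2$ nodes and depth $D$, where $2\log_2 n\le D\le n$, the optimal dimension is $nD$ up to logarithmic factors.
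\end{abstract}

\section{Introduction}

The weights of a transformer are fixed before it sees its input. If its state vectors represent recursive data, then one representation has to serve for every structure the model meets, including structures that depend on the weights.

Maher \cite{Maher} proposed the Banach-Tarski (BT) embedding as a model of such vectors. Tokens are random unit vectors, attributes are random orthogonal matrices, and a tree is the sum of its tokens, each rotated along its path. His experiments suggest that a dimension roughly linear in the number of nodes suffices to decode a typical tree. He sketches an argument for one attribute and leaves the case of several attributes open. We ask what a single embedding can do on all inputs at once:
\begin{enumerate}
\item Is it invertible, with a margin, in linear dimension?
\item Can a fixed transformer take every embedded structure apart?
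\item Do distances between the vectors measure differences between the structures?
\end{enumerate}

The difficulty is that a few matrices are reused along exponentially many paths, whose lengths can be comparable to the dimension. Pairwise near-orthogonality is also too weak a tool. The criterion in \cite[Lemma 1]{Maher} asks for inner products below $1/(2l)$ among exponentially many vectors, and even independent random vectors need dimension of order $l^3$ to satisfy it.

Our main result, Theorem \ref{thm:main}, answers the first question. With $k$ attributes and token set $T$, dimension $O(l\log(2k|T|))$ suffices, with high probability, to keep all trees with at most $l$ nodes at mutual distance at least $1$. More generally, the dimension is governed by the \emph{size} of a tree, meaning the number of cells and pointers it occupies when equal subtrees are stored once.

The proof uses a finite version of the Banach-Tarski paradox. In infinite dimensions, several isometries can have orthogonal ranges \cite{Cuntz}, so a space can hold several copies of itself. This is impossible in $\R^d$. However, encoding a tree only applies each matrix forward, to a limited number of vectors. We show that the outputs of different matrices lie in independent random subspaces, however strongly their inputs depend on one another. These subspaces are nearly orthogonal except with probability exponentially small in $d$, which allows a union bound over all trees.

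The same fact gives an exact attention algorithm for the second question, when the embedded children are available in the context (Theorem \ref{thm:read}). It answers the third question when the dimension is larger by the depth times a logarithm (Theorem \ref{thm:sim}). For trees with shared subtrees, the depth factor is necessary up to logarithms (Theorem \ref{thm:simlower}).

The table gives the dimensions for a fixed schema with at least two tokens and two attributes. Upper bounds hold with high probability for a random embedding. Lower bounds hold for every choice of unit vectors and orthogonal matrices.

\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Task, on all inputs at once & Sufficient & Necessary \\
\hline
Separate trees with $\le l$ nodes by distance $1$ & $O(l)$ & $\Omega(l)$ \\
Separate trees of size $\le n$ by distance $1$ & $O(n\log n)$ & $\Omega(n)$ \\
Find children in a context, in $O(\log l)$ layers & $O(l)$ & \\
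Decode with Maher's Algorithm 1 & & $\Omega(l^2/\log^2 l)$ \\
Preserve distances, size $\le n$, depth $\le D$ & $O(nD\log^2 n)$ & $\Omega(nD/\log^4 n)$ \\
\hline
\end{tabular}
\end{center}

The last row is for constant distortion, trees with at most $n^2$ nodes, and $2\log_2 n\le D\le n$. We do not obtain a polynomial time algorithm that inverts the embedding from a single vector with no context.

\subsection{Related Work}

Smolensky's tensor product representation \cite{Smolensky} stores trees exactly, in dimension exponential in the depth. Plate \cite{Plate} compressed such representations and read them with a cleanup memory of stored substructures. Gallant and Okaywe \cite{GO} used random matrices for binding.

Frady, Kleyko and Sommer \cite{FKS} analyzed average retrieval accuracy for sequences. Thomas, Dasgupta and Rosing \cite{TDR} obtained guarantees for all inputs from incoherence, in dimension quadratic in the number of stored items. Clarkson, Ubaru and Yang \cite{CUY} proved norm preservation for sign-vector binding, with a bound that grows faster than exponentially in the number of bound factors. Lo \cite{Lo} studied how the margin between a tree and a small edit of it depends on depth under normalized sign binding.

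In ``Model-Based Compressive Sensing'' \cite{BCDH}, Baraniuk et al.\ showed that $O(l)$ measurements suffice for vectors supported on subtrees with $l$ nodes. Their matrix has an independent column for every path, so it gives no linear rule for building the code of a tree from the codes of its children. Charles, Yap and Rozell \cite{CYR} proved a restricted isometry property for sequences stored with one orthogonal matrix, which corresponds to one attribute.

Revealing a random matrix one product at a time is a standard device; see Bolthausen \cite{Bolthausen}. The closest use of it that we know is Austin's ``Annealed Almost Periodic Entropy'' \cite{Austin}. He conditions Haar representations of free groups on pieces of an orbit and derives large deviations for their Gram matrices as $d\to\infty$. We use it for a number of products proportional to $d$, and keep track only of the spans of the outputs.

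Our reading algorithm is an iterative projection method of the kind analyzed by Blumensath \cite{Blumensath}. Kleyko et al.\ \cite{Kleyko} studied related interference cancellation for vector symbolic representations. Garg, Kleinberg and Peng \cite{GKP} proved that linear probes need nearly quadratic dimension to read all sparse inputs. Proposition \ref{prop:linear} is a simple instance of that phenomenon.

\section{The BT Embedding}

\subsection{Definitions}

A \emph{schema} consists of finite nonempty sets $T$ of tokens and $A$ of attributes, and we put $k=|A|$. A \emph{tree} is finite and rooted, has a token at each node, and has an attribute on each edge. Edges from a node to its children carry distinct attributes. The \emph{path} of a node is the word of attributes leading to it from the root. The \emph{depth} is the largest number of nodes on a branch. We allow the empty tree $\emptyset$, and write $\tau_x$ for the subtree of $\tau$ at path $x$, which is empty if there is no such node.

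An \emph{embedding} assigns a unit vector $e_t\in\R^d$ to each token and a matrix $M_a\in O_d$ to each attribute. In a \emph{random embedding} these are independent, with the uniform and Haar distributions. For $x=a_1\cdots a_j$ put $M_x=M_{a_1}\cdots M_{a_j}$. Then $BT(\tau)$ is the sum of $M_xe_t$ over the pairs $(x,t)$ formed by the path and label of a node. Equivalently,
\begin{equation}\label{eq:rec}
BT(\tau)=e(\tau)+\sum_{a\in A}M_a\,BT(\tau_a),
\end{equation}
where $e(\tau)$ is the vector of the root label and $BT(\emptyset)=e(\emptyset)=0$.

Let $\Delta(\tau,\tau')$ be the number of pairs $(x,t)$ that occur in exactly one of $\tau$ and $\tau'$. This would be the squared distance between their embeddings if the vectors $M_xe_t$ were orthonormal. The letters $C$ and $c$ denote positive absolute constants.

\subsection{Shared Subtrees}

A \emph{heap} is a finite set $H$ of nonempty trees that contains all nonempty subtrees of its members. Its members are its \emph{cells}. Its \emph{pointers} are the pairs $(\sigma,a)$ with $\sigma\in H$ and $\sigma_a\ne\emptyset$. The \emph{size} of $H$ is the number of cells plus the number of pointers, so it is subadditive under unions. The size of a tree is the size of the heap of its subtrees.

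A tree with $l$ nodes has size at most $2l$, and it can be much smaller. The complete binary tree of depth $D$ with one repeated label has $2^D-1$ nodes and size $3D-2$.

\subsection{Families of Trees}

In our upper bounds, $\F$ is a finite nonempty family of trees, fixed before the embedding is drawn. Each member has size at most $n$ and at most $l$ nodes, where $n,l\ge1$. For a failure probability $0<\delta<1$, set
$$\Lambda=n+\log(|\F|\,|T|/\delta).$$
The two main examples are
\begin{align}
\text{all trees with at most $l$ nodes:}\quad &\Lambda\le Cl\log(2k|T|)+\log(1/\delta),\label{eq:nodes}\\
\text{all trees of size at most $n$:}\quad &\Lambda\le Cn\log(2nk|T|)+\log(1/\delta).\label{eq:size}
\end{align}
For \eqref{eq:nodes}, there are at most $4^{j-1}$ ordered shapes with $j$ nodes, each with at most $k^{j-1}|T|^j$ labelings. Hence $|\F|\le(4k|T|)^l$. For \eqref{eq:size}, list the cells with children before parents. Write each cell as its token followed by its pointers, where a pointer is an attribute and the index of an earlier cell. After padding, this describes the tree by $n$ symbols from an alphabet of size $|T|+kn+1$.

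\section{Inverting BT Embeddings}

\subsection{Forward Computations}

A \emph{forward computation} is a fixed list of steps. Each step has a \emph{type} in the disjoint union $T\sqcup A$. A step of type $t\in T$ outputs $e_t$. A step of type $a\in A$ outputs $M_az$, where $z$ is a fixed linear combination of earlier outputs. Let $W_i$ be the span of the outputs of type $i$.

\begin{definition}
A forward computation is \emph{$\epsilon$-split} if
\begin{equation}\label{eq:split}
\Big|\,\big\|\textstyle\sum_j w_j\big\|^2-\sum_j\|w_j\|^2\,\Big|\le\epsilon\textstyle\sum_j\|w_j\|^2
\end{equation}
whenever $I_1,\dots,I_p$ are disjoint sets of types and $w_j\in\sum_{i\in I_j}W_i$.
\end{definition}

Applying \eqref{eq:split} to two unit vectors shows that vectors $w,w'$ from disjoint sets of types satisfy
\begin{equation}\label{eq:angle}
|\ip{w}{w'}|\le\epsilon\|w\|\|w'\|.
\end{equation}

The joint distribution of the outputs is complicated, since every input depends on the matrices. But this dependence only affects where the outputs lie inside certain subspaces, and the distribution of those subspaces is simple.

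\begin{lemma}\label{lem:split}
Let $0<\epsilon\le1/2$, and fix $N$ forward computations with at most $n$ steps each. If
$$d\ge200\,\epsilon^{-2}\big(n+\log(2N/\delta)\big),$$
then for a random embedding all of them are $\epsilon$-split with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Consider one computation. We may assume that no token is fetched twice. We reveal the embedding as the computation runs, producing one new unit vector at each step. At a token step, the new vector is $e_t$.

Before the $j$th step of type $a$, we have revealed $f_i=M_aq_i$ for orthonormal vectors $q_1,\dots,q_{j-1}$. The input $z$ is a function of the revealed data. Choose, as a measurable function of that data, a unit vector $q_j$ orthogonal to the earlier $q_i$ and such that $z\in\mathrm{span}(q_1,\dots,q_j)$. We choose one even if $z$ is already in the earlier span. Reveal the new vector $f_j=M_aq_j$. This determines $M_az$, which lies in $\mathrm{span}(f_1,\dots,f_j)$.

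By induction on the steps, the following holds conditionally on the revealed data. The matrices and unfetched tokens are independent, those tokens are uniform, and each matrix is uniform among orthogonal matrices with its revealed values. Indeed, under this description $M_a$ restricts to a uniform isometry from $\{q_1,\dots,q_{j-1}\}^\perp$ to $\{f_1,\dots,f_{j-1}\}^\perp$. So $f_j$ is uniform on the unit sphere of the latter space, and conditioning on $f_j$ leaves a uniform isometry between the smaller complements.

Thus each new vector, given the past, is uniform among unit vectors orthogonal to the earlier new vectors \emph{of its own type}. The sequence of types is deterministic. The new vectors therefore have the same joint distribution as the result of applying Gram--Schmidt, separately within each type, to independent Gaussian vectors.

Let $F_i\supset W_i$ be the span of the new vectors of type $i$. It suffices to prove \eqref{eq:split} for the $F_i$. We may take them to be the spans of disjoint sets of columns of a matrix $G$ with $d$ rows, at most $n$ columns, and independent $N(0,1/d)$ entries.

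All singular values of $G$ lie within $\sqrt{n/d}+u$ of $1$ with probability at least $1-2e^{-du^2/2}$ \cite[Theorem II.13]{DS}. With $u=\epsilon/10$, they lie within $\gamma=\epsilon/5$ of $1$. Write $w_j=Gx_j$, where the $x_j$ have disjoint supports, and put $X=\sum_j\|x_j\|^2$. Both $\|\sum_jw_j\|^2$ and $\sum_j\|w_j\|^2$ lie between $(1-\gamma)^2X$ and $(1+\gamma)^2X$. Since $\gamma\le1/10$,
$$\frac{(1+\gamma)^2}{(1-\gamma)^2}=1+\frac{4\gamma}{(1-\gamma)^2}\le1+\epsilon,$$
which gives \eqref{eq:split}. The total failure probability is at most $2Ne^{-\epsilon^2d/200}\le\delta$.
\end{proof}

\subsection{Separation}

A heap $H$ of size $n$ defines a forward computation with $n$ steps. We evaluate \eqref{eq:rec} on its cells, children first, using one token step per cell and one product per pointer. We call $H$ $\epsilon$-split if this computation is.

For $\sigma,\sigma'\in H\cup\{\emptyset\}$, equation \eqref{eq:rec} gives
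\begin{equation}\label{eq:terms}
BT(\sigma)-BT(\sigma')=\sum_{i\in T\sqcup A}w_i,\qquad w_i\in W_i.
\end{equation}
Here $w_a=M_a\big(BT(\sigma_a)-BT(\sigma'_a)\big)$. The term $w_t$ is $e_t$ if $t$ labels the root of $\sigma$ only, $-e_t$ if it labels the root of $\sigma'$ only, and $0$ otherwise.

Applying \eqref{eq:split} at every level would seem to lose a factor exponential in the depth. However, a loss can only occur where two nonzero terms are added, and the second term pays for it.

\begin{lemma}\label{lem:sep}
If $H$ is $\frac12$-split, then distinct members of $H\cup\{\emptyset\}$ have embeddings at distance at least $1$. Moreover, every sum of some of the terms in \eqref{eq:terms} is zero or has norm at least $1$.
\end{lemma}

\begin{proof}
Induct on the total number of nodes in $\sigma$ and $\sigma'$. If $\sigma_a=\sigma'_a$, then $w_a=0$. Otherwise $\|w_a\|\ge1$, by induction and because $M_a$ is orthogonal. So every nonzero term has norm at least $1$. A sum of $p\ge2$ nonzero terms has squared norm at least $p/2\ge1$ by \eqref{eq:split}. Finally, distinct trees differ at the root or in some child, so at least one term is nonzero.
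\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$ and $d\ge C\epsilon^{-2}\Lambda$. With probability at least $1-\delta$, a random embedding satisfies the following for all distinct $\tau,\tau'\in\F$:
\begin{gather*}
\|BT(\tau)-BT(\tau')\|\ge1,\\
1-\epsilon\le\frac{\|BT(\tau)-BT(\tau')\|^2}{\|e(\tau)-e(\tau')\|^2+\sum_a\|BT(\tau_a)-BT(\tau'_a)\|^2}\le1+\epsilon .
\end{gather*}
In particular, the first inequality holds for all trees with at most $l$ nodes if $d\ge C(l\log(2k|T|)+\log(1/\delta))$. It holds for all trees of size at most $n$ if $d\ge C(n\log(2nk|T|)+\log(1/\delta))$.
\end{theorem}

\begin{proof}
The subtrees of two members of $\F$ form a heap of size at most $2n$. By Lemma \ref{lem:split} with $N=|\F|^2$, all these heaps are $\epsilon$-split with probability at least $1-\delta$. The first inequality is Lemma \ref{lem:sep}. The second is \eqref{eq:split} applied to \eqref{eq:terms}, with all token types grouped together. The special cases follow from \eqref{eq:nodes} and \eqref{eq:size} with $\epsilon=1/2$.
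\end{proof}

A vector within distance less than $1/2$ of $BT(\tau)$ therefore determines $\tau$ among the members of $\F$. The second inequality is the finite paradox mentioned in the introduction. For $k=2$, the embedded trees with at most $2l+1$ nodes contain an almost isometric copy of the Cartesian square of the embedded trees with at most $l$ nodes.

\subsection{Optimality}

The margin $1$ cannot be increased, since adding a leaf moves the embedding by a unit vector. For a fixed schema with $k,|T|\ge2$, the order of the dimension is also optimal.

\begin{proposition}\label{prop:packing}
Let $k,|T|\ge2$. If some embedding keeps all trees with at most $l$ nodes at mutual distance at least $\mu>0$, then
$$d\ge\frac{\lfloor(l-1)/2\rfloor\log k}{\log(1+4/\mu)}.$$
\end{proposition}

\begin{proof}
Put $r=\lfloor(l-1)/2\rfloor$ and $u=e_{t_1}-e_{t_0}$, for two distinct tokens. For distinct $x,x'\in A^r$, the union of the two paths has at most $l$ nodes. Compare two labelings of it. One has $t_1$ at $x$, the other has $t_1$ at $x'$, and all remaining labels are $t_0$. Their embeddings differ by $M_xu-M_{x'}u$. Hence the $k^r$ points $M_xu$ are $\mu$-separated in a ball of radius $2$. Comparing volumes gives $k^r\le(1+4/\mu)^d$.
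\end{proof}

Trees with at most $n/2$ nodes have size at most $n$, so this also gives the bound $\Omega(n)$ in the table.

\section{Reading with Transformers}

Maher's Algorithm 1 reads the label at path $x$ from $v=BT(\tau)$ by maximizing $\ip{M_xe_t}{v}$ over tokens $t$. This rule cannot work on all trees in linear dimension.

\begin{proposition}\label{prop:linear}
Let $k,|T|,l\ge2$. If this rule reads every label of every tree with at most $l$ nodes correctly, for some embedding, then $d\ge c\,(l/\log l)^2$.
\end{proposition}

\begin{proof}
We may assume that $l$ is large and $d\le l^2$. Put $r=\lceil\log_2(4l^2)\rceil$, $N=2^r\ge4d$ and $s=\lfloor(l-1)/r\rfloor-1$. Correctness implies $u=e_{t_1}-e_{t_0}\ne0$. Let $y_x=M_xu/\|u\|$ for the $N$ words $x\in\{a,b\}^r$, where $a\ne b$, and let $G$ be their Gram matrix.

Fix $x$ and a set $S$ of $s$ other words. The union of these paths has at most $l$ nodes. It has labelings with embeddings $v$ and $v'$, carrying $t_1$ and $t_0$ respectively at $x$, such that
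$$v-v'=\|u\|\Big(y_x-\sum_{x'\in S}\sgn(G_{xx'})\,y_{x'}\Big).$$
Correctness gives $\ip{y_x}{v}\ge0\ge\ip{y_x}{v'}$, so $\sum_{x'\in S}|G_{xx'}|\le1$. In each row, the $s$ off-diagonal entries of largest magnitude therefore have squares summing to at most $1$. The other off-diagonal entries have magnitude at most $1/s$. Since $G$ has trace $N$ and rank at most $d$,
$$N^2/d\le\tr G^2\le N(2+N/s^2).$$
With $N\ge4d$ this gives $d\ge s^2/2$.
\end{proof}

We now show that repeated cancellation of interference reads the root label and children in linear dimension, given a memory that contains the children.

\subsubsection*{Inputs and Outputs}

A \emph{memory} is an arbitrary subset $\mathcal M\subset\F$, presented as an unordered list of exact embeddings. The input is a noisy copy $y$ of $BT(\tau)$, where the nonempty children of $\tau$ belong to $\mathcal M$. No pointers or indices say where they are. The outputs are $e(\tau)$ and the vectors $BT(\tau_a)$.

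\subsubsection*{Reading Algorithm}
\begin{enumerate}
\item Set $\hat e=0$, and $\hat v_a=0$ for every attribute $a$.
\item Compute the residual $r=y-\hat e-\sum_aM_a\hat v_a$.
\item Simultaneously replace $\hat e$ by a token vector nearest to $\hat e+r$, and each $\hat v_a$ by a point of $BT(\mathcal M)\cup\{0\}$ nearest to $\hat v_a+M_a^{-1}r$. Break ties arbitrarily.
\item Repeat steps 2 and 3 for a total of $R$ rounds.
\end{enumerate}

\begin{theorem}\label{thm:read}
Let $R\ge1$ and $d\ge Ck\,l^{2/R}\Lambda$. With probability at least $1-\delta$, a random embedding has the following property. For every memory $\mathcal M\subset\F$, every nonempty $\tau\in\F$ whose nonempty children lie in $\mathcal M$, and every $y$ with $\|y-BT(\tau)\|\le1/8$, the algorithm returns exactly $e(\tau)$ and $(BT(\tau_a))_{a\in A}$.
\end{theorem}

For a fixed schema and all trees with at most $l$ nodes, $\lceil\log 2l\rceil$ rounds thus suffice in dimension $O(l)$. For any $\gamma>0$, $\lceil2/\gamma\rceil$ rounds suffice in dimension $O(l^{1+\gamma})$. Neither bound depends on how many of these trees the memory holds.

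\begin{proof}
Put $\epsilon=l^{-1/R}/8$. Call a tree a \emph{guess} if all its children lie in $\F\cup\{\emptyset\}$. Every state of the algorithm describes a guess, starting with the empty tree. A member of $\F$ and two guesses generate a heap of size at most $n+2(1+k+kn)\le7kn$. There are at most $|\F|(|T|+1)^2(|\F|+1)^{2k}$ such heaps. By Lemma \ref{lem:split}, they are all $\epsilon$-split with probability at least $1-\delta$. Assume that they are.

Consider one round. The errors before it are
$$w_0=e(\tau)-\hat e,\qquad w_a=M_a\big(BT(\tau_a)-\hat v_a\big).$$
Let $w'_0,w'_a$ be the errors after it, and write $|w|^2=\sum_i\|w_i\|^2$, where $i$ ranges over $\{0\}\sqcup A$. We use the heap generated by $\tau$ and the old and new guesses, with its token types grouped under the index $0$. By \eqref{eq:split}, the symmetric bilinear form
$$B(w',w)=\sum_{i\ne j}\ip{w'_i}{w_j}$$
has norm at most $\epsilon$ on the direct sum of the corresponding spaces.

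Let $\xi=y-BT(\tau)$ and $\nu_i=\xi+\sum_{j\ne i}w_j$. In the search for attribute $a$, multiply the query and all candidates by $M_a$, which preserves distances. Then in every search $i$, the query is the true value plus $\nu_i$, and the answer is the true value minus $w'_i$. The true value is a candidate, so $\|\nu_i+w'_i\|\le\|\nu_i\|$. Equivalently, $\|w'_i\|^2\le-2\ip{w'_i}{\nu_i}$. Summing over $i$,
$$|w'|^2\le2|B(w',w)|+2\Big\|\sum_iw'_i\Big\|\|\xi\|\le2\epsilon|w'||w|+2\sqrt{1+\epsilon}\,|w'|\|\xi\|.$$
Therefore $|w'|\le2\epsilon|w|+0.27$.

Initially $|w|\le1+\sum_a\|BT(\tau_a)\|\le l$. Since $2\epsilon\le1/4$, after $R$ rounds
$$|w|\le(2\epsilon)^Rl+0.36=4^{-R}+0.36<1.$$
By Lemma \ref{lem:sep}, an incorrect child or root label would contribute an error of norm at least $1$. So the final guess is $\tau$.
\end{proof}

\subsubsection*{Attention Heads}

Each round is one layer of a transformer with hard attention and width $O(kd)$. The context has a position for each vector $v$ in $BT(\mathcal M)\cup\{0\}$ and for each token vector $v$. Such a position stores $v$, the number $\|v\|^2/2$, and a flag marking its group. A final position stores $y$, the current guess and a constant coordinate.

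To find the vector nearest to $q$, a head uses query $(q,-1)$, key $(v,\|v\|^2/2)$ and value $v$. The score $\ip{q}{v}-\|v\|^2/2$ is largest at a nearest vector. Adding a large multiple of the flag restricts the head to the appropriate group. The $k+1$ queries in step 3 are linear in the state of the final position, so $k+1$ heads perform the round. They write to scratch coordinates, and a feed forward layer overwrites the guess and clears the scratch. As in \cite{Maher}, this linear map is implemented with $x=\mathrm{relu}(x)-\mathrm{relu}(-x)$.

The three basic operations on trees in $\F$ are now available with fixed weights. Equation \eqref{eq:rec} constructs a tree, Theorem \ref{thm:main} tests equality, and Theorem \ref{thm:read} retrieves children that were stored earlier.

\section{Comparing Trees with BT Embeddings}

Separation tells us whether two trees differ. To measure how much they differ, we must add up the errors in \eqref{eq:split} over the whole tree. We do so using the heavy and light edges of Sleator and Tarjan \cite{ST}.

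\begin{theorem}\label{thm:sim}
Let $0<\eta\le1/2$, $h\ge1$ and $d\ge C\eta^{-2}h\log(2l)\,\Lambda$. With probability at least $1-\delta$, a random embedding satisfies the following for all $\tau,\tau'\in\F\cup\{\emptyset\}$, where $\Delta=\Delta(\tau,\tau')$.
\begin{enumerate}
\item[(a)] If both trees have depth at most $h$, or if $\Delta\le h$, then
$$(1-\eta)\Delta\le\|BT(\tau)-BT(\tau')\|^2\le(1+\eta)\Delta.$$
\item[(b)] In all cases, $\|BT(\tau)-BT(\tau')\|^2\ge\frac14\min(\Delta,h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\epsilon=\eta/\big(8\sqrt{h\log_2(2l)}\big)$. As in Theorem \ref{thm:main}, we may assume that the heap of every pair is $\epsilon$-split. Fix a pair, and for each path $x$ let
$$z_x=BT(\tau_x)-BT(\tau'_x),\qquad s_x=\Delta(\tau_x,\tau'_x).$$
Write $z_x=\sum_iw_{x,i}$ as in \eqref{eq:terms}. Give a token term the \emph{weight} $\|w_{x,t}\|^2\in\{0,1\}$, and give the term $w_{x,a}$ the weight $s_{xa}$. The weights at $x$ sum to $s_x$.

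(a) Put $\err_x=\|z_x\|^2-\sum_i\|w_{x,i}\|^2$. Since $\|w_{x,a}\|=\|z_{xa}\|$, these errors telescope. For every path $y$,
\begin{equation}\label{eq:tele}
\|z_y\|^2-s_y=\sum_{x\text{ extending }y}\err_x,
\end{equation}
where the sum includes $x=y$. Let $K\ge1$ be the least number such that $\|z_x\|^2\le Ks_x$ for all $x$.

At each $x$, choose a term $w^*$ of largest weight and call it heavy. Let $w'$ be the sum of the other terms, and let $\lambda_x$ be their total weight. By \eqref{eq:split} and \eqref{eq:angle}, we have $\|w'\|^2\le(1+\epsilon)K\lambda_x$ and
$$|\err_x|\le2\epsilon\|w^*\|\|w'\|+\epsilon K\lambda_x\le4\epsilon K\sqrt{s_x\lambda_x}.$$

Follow one of the $s_y$ differing pairs down from $y$ to its token term. The weight of the term containing it goes from $s_y$ to $1$ and never increases. Whenever the pair enters a term that is not heavy, this weight at least halves. Hence $\sum_x\lambda_x\le s_y\log_2(2l)$. Whenever it passes an $x$ with $\lambda_x>0$, the weight strictly decreases. The number of such $x$ is thus at most $s_y$, and also at most the larger of the two depths. Under either hypothesis, $\sum_{x:\lambda_x>0}s_x\le hs_y$. Both sums are over $x$ extending $y$.

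Applying Cauchy--Schwarz to \eqref{eq:tele} gives
$$\big|\|z_y\|^2-s_y\big|\le4\epsilon K\sqrt{h\log_2(2l)}\;s_y=\tfrac12\eta Ks_y.$$
This holds for every $y$, so $K\le1+\eta K/2$ and hence $K\le2$. Taking $y$ to be the empty path proves (a).

(b) The proof of (a) applies to any two subtrees in the heap. So $\|z_x\|^2\ge s_x/2$ whenever $s_x\le h$. We show by induction from the leaves that $\|z_x\|^2\ge h/4$ whenever $s_x>h$.

If $\sum_i\|w_{x,i}\|^2\ge h/2$, this follows from \eqref{eq:split}. Otherwise some attribute term $w^*$ has weight above $h$, since if all weights were at most $h$ that sum would be at least $s_x/2$. By induction, $h/4\le\|w^*\|^2<h/2$, and in particular $2\epsilon\|w^*\|\le1$. By Lemma \ref{lem:sep}, the sum $w'$ of the other terms is zero or has norm at least $1$. Then \eqref{eq:angle} gives
$$\|z_x\|^2\ge\|w^*\|^2+\|w'\|\big(\|w'\|-2\epsilon\|w^*\|\big)\ge h/4,$$
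which completes the induction.
\end{proof}

\subsubsection*{Cardinality, Dot Products and Noise}

For trees of depth at most $h$, part (a) with $\tau'=\emptyset$ shows that $\|BT(\tau)\|^2$ counts the nodes within a factor $1\pm\eta$. By polarization, $\ip{BT(\tau)}{BT(\tau')}$ counts their common pairs $(x,t)$ with error at most $2\eta l$.

Part (b) applies at any depth. Suppose noise $\xi$ with $\|\xi\|<\sqrt h/4$ is added to $BT(\tau)$. A nearest embedded tree $\tau'\in\F$ lies within $2\|\xi\|$ of $BT(\tau)$, and so $\Delta(\tau,\tau')\le16\|\xi\|^2$.

\subsection{The Cost of Depth}

When subtrees are shared, the factor $h$ cannot be removed from part (a). Let $k,|T|\ge2$, let $m\ge1$, and let $p$ be a power of two. A \emph{block} is a complete binary tree over $\{a,b\}$ with $p$ leaves, with label $t_0$ at internal nodes and $t_0$ or $t_1$ at each leaf. A member of the family $\mathcal G_{p,m}$ is built from two blocks. It has $m$ nodes labeled $t_0$ at the paths $a^j$, $0\le j<m$, and the $b$-child of each of them is one of the two blocks.

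These trees have size at most $3m+8p$, depth $m+\log_2p+1$ and $2pm$ nodes. There are at most $2^{m+2p}$ of them. So Theorem \ref{thm:main} separates them in dimension $O(p+m)$ for a fixed schema. Preserving their distances requires nearly the product of $p$ and $m$.

\begin{theorem}\label{thm:simlower}
Let $K\ge1$. Suppose that some embedding satisfies
$$\Delta(\tau,\tau')/K\le\|BT(\tau)-BT(\tau')\|^2\le K\Delta(\tau,\tau')$$
for all $\tau,\tau'\in\mathcal G_{p,m}$. Then $d\ge c\,pm/(K^5\log^4(2m))$.
\end{theorem}

\begin{proof}
Let $Y$ be the $d\times p$ matrix with columns $M_bM_x(e_{t_1}-e_{t_0})$, where $x$ runs over the leaves of a block. Let $P(z)=\sum_{j<m}\varepsilon_jz^j$ have coefficients $\pm1$. We bound the nuclear norm $\|P(M_a)Y\|_*$, the sum of the singular values, in two ways.

\emph{A lower bound for every $P$.} For $s\in\{0,\pm1\}^p$, choose blocks $\sigma,\sigma'$ whose leaf labels differ according to $s$, so that $M_b(BT(\sigma)-BT(\sigma'))=Ys$. Let $\tau$ use $\sigma$ where $\varepsilon_j=1$ and $\sigma'$ elsewhere, and let $\tau'$ do the opposite. Then
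$$BT(\tau)-BT(\tau')=P(M_a)Ys,\qquad\Delta(\tau,\tau')=2m\|s\|^2.$$
Let $G$ be the Gram matrix of the columns of $P(M_a)Y/\sqrt{2m}$. The hypothesis gives $1/K\le G_{ii}\le K$, and $s^{\mathsf T}Gs\le Kp$ for $s\in\{\pm1\}^p$.

The little Grothendieck inequality \cite{Nesterov} states that $\tr(GX)\le\frac\pi2\max_{s\in\{\pm1\}^p}s^{\mathsf T}Gs$ when $G$ and $X$ are positive semidefinite and all $X_{ii}\le1$. Taking $X=G/K$ gives $\tr G^2\le\frac\pi2K^2p$. By H\"older's inequality,
$$p/K\le\tr G\le(\tr G^{1/2})^{2/3}(\tr G^2)^{1/3}.$$
Therefore
\begin{equation}\label{eq:nuclow}
\|P(M_a)Y\|_*=\sqrt{2m}\,\tr G^{1/2}\ge K^{-5/2}p\sqrt m .
\end{equation}

\emph{An upper bound for a random $P$.} Take $\varepsilon_j=\sgn\sin(j\theta+\varphi)$, with $\theta$ and $\varphi$ independent and uniform on $[0,2\pi]$. Put $S(z)=\sum_{j<m}z^j$. For fixed $|z|=1$, the Fourier series of the square wave gives
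$$P(z)=\sum_{r\text{ odd}}\frac{2}{\pi\mathrm{i}r}\,e^{\mathrm{i}r\varphi}S(ze^{\mathrm{i}r\theta})$$
in $L^2$. Each $ze^{\mathrm{i}r\theta}$ is uniform on the circle, where $\E|S|\le C\log(2m)$ and $\E|S|^2=m$. The terms with $|r|\le m$ contribute at most $C\log^2(2m)$ to $\E|P(z)|$. The remaining terms are orthogonal in $\varphi$, so their sum has second moment at most $m\sum_{|r|>m}4/(\pi r)^2\le1$. Thus $\E|P(z)|\le C\log^2(2m)$.

Let $\phi_1,\dots,\phi_d$ be an orthonormal complex eigenbasis of $M_a$, with eigenvalues $\zeta_j$ on the unit circle. Then $P(M_a)Y=\sum_jP(\zeta_j)\phi_j\phi_j^*Y$. The columns of $Y$ have norm at most $2$, so $\sum_j\|\phi_j^*Y\|\le2\sqrt{dp}$ by Cauchy--Schwarz. The triangle inequality gives
$$\E\|P(M_a)Y\|_*\le C\log^2(2m)\sqrt{dp}.$$
Comparing this with \eqref{eq:nuclow} proves the theorem.
\end{proof}

\subsubsection*{Scaling Law}

Let $n\ge22$ and $2\log_2n\le D\le n$. Consider all trees with size at most $n$, depth at most $D$ and at most $n^2$ nodes. For a fixed schema, Theorem \ref{thm:sim} and \eqref{eq:size} give constant distortion in dimension $O(nD\log^2n)$. This family contains $\mathcal G_{p,m}$ when $p$ is the largest power of two not exceeding $n/11$ and $m=\min(p,\lfloor D/2\rfloor)$. So every embedding with constant distortion has dimension $\Omega(nD/\log^4n)$.

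\section{The JL Lemma for Paths}

In the last section of \cite{Maher}, Maher asks whether $m$ rotated token vectors are nearly orthogonal in the Johnson--Lindenstrauss dimension $O(\epsilon^{-2}\log m)$. Lemma \ref{lem:split} gives this for the vectors that occur in trees, with an additive term for the path length.

\begin{corollary}
Fix distinct pairs $(x_1,t_1),\dots,(x_m,t_m)$ whose paths have length at most $r$, where $r\ge1$. Let $0<\epsilon\le1/2$ and $d\ge C\epsilon^{-2}(r+\log(m/\delta))$. With probability at least $1-\delta$, a random embedding satisfies
$$|\ip{M_{x_i}e_{t_i}}{M_{x_j}e_{t_j}}|\le\epsilon\qquad\text{for all }i\ne j.$$
\end{corollary}

\begin{proof}
Removing the longest common prefix of $x_i$ and $x_j$ does not change the inner product. The remaining paths start with different attributes, or exactly one is empty, or both are empty and the tokens differ. In each case the two unit vectors are outputs of different types in a forward computation with at most $2r+2$ steps. Apply Lemma \ref{lem:split} with $N=m^2$, and then \eqref{eq:angle}.
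\end{proof}

For $k\ge2$ and the set of all paths of length at most $r$, we have $r\le\log_2m$, so this is the requested rate. Maher's formulation also allows inverses and words of any length. Some restriction is needed there. Thom \cite{Thom} showed that for every $d$ and $\epsilon>0$, some nontrivial word in the free group on two generators is within $\epsilon$ of the identity in operator norm on every pair of $d\times d$ unitary matrices.

\subsubsection*{Open Questions}

Theorem \ref{thm:main} shows that the inverse of the embedding exists and tolerates noise. We do not know whether it can be computed in polynomial time, for all trees and in linear dimension, without a memory. Also, the trees in Theorem \ref{thm:simlower} have about as many nodes as the dimension they require. It remains open whether dimension $l\,\mathrm{polylog}(l)$ preserves all distances between trees with at most $l$ nodes and arbitrary depth.

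\end{document}
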